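\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Pair}{\textnormal{\textsc{Pair}}}
\newcommand{\Serial}{\textnormal{\textsc{Serial}}}
\newcommand{\Guard}{\textnormal{\textsc{Guard}}}
\newcommand{\Prune}{\textnormal{\textsc{Prune}}}
\newcommand{\GD}{\textnormal{\textsc{Guarded-Dictators}}}
\newcommand{\PD}{\textnormal{\textsc{Pruned-Dictators}}}

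\title{\bf A Tight Simultaneous Bound for Randomized Truthful \\ Constrained Heterogeneous Facility Location \\ with Max-Variant Cost on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\allowdisplaybreaks
\maketitle

\begin{abstract}
Two facilities must be placed at distinct candidate locations on a line. Each of $n$ agents has a private position and a public set of approved facilities, and pays her distance to the farthest of them. Lotfi and Voudouris gave a deterministic strategyproof mechanism with approximation ratios $11$ for the social cost and $5$ for the max cost. We give a randomized mechanism, strategyproof in expectation, with ratio $4$ for both. As a simultaneous guarantee this is optimal: a mechanism that is strategyproof in expectation and has ratio $o(\sqrt n)$ for the social cost has ratio at least $4$ for the max cost, and at least $5$ if it is deterministic. We also give a universally strategyproof variant for arbitrary metric spaces. Its ratio is at most $4$ for the social cost and at most $23/5$ for the sum of the $k$ largest costs, for all $k$ at once.
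\end{abstract}

\section{Introduction} \label{sec:intro}
We study the constrained heterogeneous two-facility location problem with max-variant cost. An instance has a set $N$ of $n$ {\em agents}, two facilities $F_1$ and $F_2$, and a finite set $C \subset \mathbb{R}$ of at least two {\em candidate locations}. Agent $i$ has a private position $x_i \in \mathbb{R}$. The sets $N_1$ and $N_2$ of agents that {\em approve} $F_1$ and $F_2$ are public, and $N_1 \cup N_2 = N$. We write $d(x,y) = |x-y|$, and $d(i,y)$ for $d(x_i,y)$.

A {\em feasible solution} is a pair $\by = (y_1,y_2)$ of distinct candidate locations, one for each facility. The {\em individual cost} of agent $i$, the {\em social cost}, and the {\em max cost} are
\[
\cost_i(\by) = \max_{j:\, i \in N_j} d(i,y_j), \qquad
\SC(\by) = \sum_{i \in N} \cost_i(\by), \qquad
\MC(\by) = \max_{i \in N} \cost_i(\by).
\]
The {\em top-$k$ cost} $\TC_k(\by)$ is the sum of the $k$ largest individual costs, so $\TC_1 = \MC$ and $\TC_n = \SC$.

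A {\em mechanism} maps the reported positions and the public data to a possibly random feasible solution $\bw = (w_1,w_2)$. Its {\em approximation ratio} for an objective $f$ is the smallest $\rho$ such that $\E[f(\bw)] \leq \rho \cdot \min_\by f(\by)$ in every instance. A mechanism is {\em strategyproof in expectation} if no agent can ever lower her expected cost by reporting a false position; a deterministic mechanism with this property is called {\em strategyproof}. A mechanism is {\em universally strategyproof} if it is a distribution, independent of the reports, over deterministic strategyproof mechanisms. We look for a single truthful mechanism with a small ratio for both the social cost and the max cost.

The problem is due to \citet{zhao}, who obtained ratio $2n+1$ for the social cost and, with another mechanism, ratio $9$ for the max cost. \citet{lotfi} showed that one deterministic mechanism, {\sc Conditional-Median}, has ratios $11$ and $5$. They asked whether better simultaneous bounds exist, and also proposed studying the top-$k$ costs. To our knowledge, theirs is the best published simultaneous guarantee for this problem.

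\subsection*{Our contribution}
We show that, on the line, the best ratio that a mechanism which is strategyproof in expectation can guarantee for both objectives is exactly $4$.

Our mechanism samples two agents and lets them choose locations in a random order. This alone can give ratio $4$ for the social cost, but not for the max cost: the first agent may take the optimal location of the other facility, and the second agent may then choose a distant substitute. We therefore add a randomized correction. If some candidate location lies far enough away, we use it in a lottery that makes the harmful substitutes less attractive. Otherwise, we allow the affected agents to veto them. The probability of the correction is tied to the distance between the first agent and her closest location, which lets us charge its side effects to her optimal cost.

Our lower bounds apply to every mechanism with social cost ratio $o(\sqrt n)$, and thus to every mechanism with a constant one. The max cost ratio of such a mechanism is at least $4$ if it is strategyproof in expectation, at least $13/3$ if it is universally strategyproof, and at least $5$ if it is deterministic and strategyproof. So, randomization is necessary for improving both bounds of {\sc Conditional-Median}. All these results are in Section~\ref{sec:results}.

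In Section~\ref{sec:universal}, we use a simpler correction to obtain a universally strategyproof mechanism for any metric space. Its ratio is at most $4$ for the social cost and at most $23/5$ for every top-$k$ cost. Table~\ref{tab:results} gives a summary.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
Strategyproofness & Simultaneous $(\SC,\MC)$ ratios & Lower bound for $\MC$ \\
\hline
Deterministic & $(11,5)$ \citep{lotfi} & $5$ \\
Universal & $(4,23/5)$ & $13/3$ \\
In expectation & $(4,4)$ & $4$ \\
\hline
\end{tabular}
\caption{Bounds on the line. The lower bounds assume ratio $o(\sqrt n)$ for the social cost. Entries without a citation are proved here.}
\label{tab:results}
\end{table}

\subsection*{Other related work}
Approximate mechanism design for facility location goes back to \citet{procaccia}, and is surveyed by \citet{chan}. For one facility with candidate locations, a uniformly random dictator has social cost ratio at most $3$ \citep{feldman,postl}; our social cost analysis extends the usual argument for this bound. \citet{han} studied the simultaneous approximation of top-$k$ costs without incentives.

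The closest other work concerns the {\em sum-variant}, in which an agent pays her total distance to the facilities she approves. On the line, \citet{kvz} gave deterministic mechanisms with ratio $7$ for the social cost and, separately, ratio $3$ for the max cost. The latter consults the extreme agents that approve the second facility, as does our veto. The two variants coincide when every agent approves just one facility, which is the case in our lower bounds. Those bounds are therefore a consequence of asking for both objectives together.

Also in the sum-variant, \citet{kv} proved that $7$ is optimal for deterministic mechanisms on the line. Among other results, they gave universally strategyproof mechanisms with social cost ratio $3$ on the line and $4$ in general metric spaces, and one with max cost ratio $19/5$ in general metric spaces. The reduction of \citet{lotfi} between the variants loses a factor of $2$, so it cannot turn these into bounds below $6$ for our problem. The mechanism of \citet{kv} for the line mixes two serial procedures with one that follows an agent approving both facilities, using probabilities that depend on the sizes of the groups. Our mechanism shares this outline. What we add is the correction, the simultaneous analysis for the max-variant, and the lower bounds.

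\subsection*{Some useful notation and observations}
Let $A = N_1 \setminus N_2$, $B = N_2 \setminus N_1$ and $D = N_1 \cap N_2$, with sizes $a$, $b$ and $c$. Let $n_1 = a+c$ and $n_2 = b+c$. Since the preferences are public, we may name the facilities so that $a \geq b$. We write $x^+ = \max\{x,0\}$.

Ties between locations are broken by a fixed order of $C$. For an agent $i$, let $t(i)$ be her closest location in $C$, and $s(i)$ her closest location in $C \setminus \{t(i)\}$. On the line, no candidate lies strictly between $t(i)$ and $s(i)$, since it would be strictly closer to $i$ than $s(i)$.

We denote by $\bo = (o_1,o_2)$ an optimal solution for the objective at hand, and set $\kappa_i = \cost_i(\bo)$. The {\em displacements} of $\bw$ are $\Delta_1 = d(w_1,o_1)$ and $\Delta_2 = d(w_2,o_2)$. By the triangle inequality, moving from $\bo$ to $\bw$ raises the cost of an agent in $A$, $B$ or $D$ by at most $\Delta_1$, $\Delta_2$ or $\max\{\Delta_1,\Delta_2\}$, respectively. Hence,
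\begin{align}
\SC(\bw) &\leq \SC(\bo) + a\Delta_1 + b\Delta_2 + c\max\{\Delta_1,\Delta_2\}, \label{eq:SC} \\
\MC(\bw) &\leq \MC(\bo) + \max\{\Delta_1,\Delta_2\}. \label{eq:MC}
\end{align}

If $a=0$ or $n_2=0$, all agents have the same preferences. In this case, both of our mechanisms draw a uniformly random agent $j$ and return $(t(j),s(j))$. This solution minimizes the cost of $j$, so the rule is universally strategyproof and each approved facility has displacement at most $2\kappa_j$. Thus $\E[\TC_k(\bw)] \leq \TC_k(\bo) + 2k\,\E[\kappa_j] \leq 3\,\TC_k(\bo)$ for all $k$, in any metric space. From now on, we assume that $a \geq 1$ and $n_2 \geq 1$.

\section{Results} \label{sec:results}
The mechanism chooses among three procedures. The first two are dictatorships.
\begin{itemize}
\item $\Pair(j)$, for $j \in D$, returns $(t(j),s(j))$.
\item $\Serial(i,j)$, for $i \in A$ and $j \in N_2$, places $F_1$ at $t(i)$, and then $F_2$ at the location of $C \setminus \{t(i)\}$ closest to $j$. When $j \in B$, the reverse order $\Serial(j,i)$ places $F_2$ at $t(j)$, and then $F_1$ at the location of $C \setminus \{t(j)\}$ closest to $i$.
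\end{itemize}
The third procedure, $\Guard(i,j)$ for $i \in A$ and $j \in B$, always places $F_1$ at $t(i)$. Let
\begin{equation} \label{eq:uvl}
u = d(i,t(i)), \qquad v = d(i,s(i)), \qquad \ell = d(t(i),s(i)).
\end{equation}
Note that $u \leq v$, $u \leq \kappa_i$ and $0 < \ell \leq u+v$. Translate and, if needed, reflect the line so that $t(i) = 0$ and $s(i) = -\ell$. Let $z$ be the largest candidate location, and $r$ the smallest positive one. We call $i$ {\em critical} if $r$ exists and $3v < r < 3\ell$. If $i$ is not critical, the procedure runs $\Serial(i,j)$. Otherwise, it tosses a coin that shows heads with probability
\[
\varphi = \frac{u}{\max\{\ell,\, 3\ell - r\}};
\]
this is less than $1$ because $u \leq v < \ell$. On tails, it runs $\Serial(i,j)$. On heads, it places $F_2$ by one of two rules.
\begin{itemize}
\item \textbf{(Lottery)} Suppose that $z \geq 3\ell$. For each $y \in C \setminus \{0\}$, define a random location $L_y$ as follows. If $0 < y < 3\ell$, then $L_y = z$ with probability $\frac{3\ell-y}{z-y}$ and $L_y = y$ otherwise, so that $\E[L_y] = 3\ell$. For every other $y$, let $L_y = y$. Choose a $y$ that minimizes $\E[d(j,L_y)]$, and place $F_2$ at $L_y$.
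\item \textbf{(Veto)} Suppose that $z < 3\ell$. Let $x_{\min}$ be the smallest position of an agent in $N_2$. Place $F_2$ at the location of $C \setminus \{0\}$ closest to the point $p = \min\{x_j, \max\{-\ell, x_{\min}\}\}$.
\end{itemize}

We can now define the mechanism, which we call \GD. Let
\[
\theta = \min\Big\{1, \frac{n_2}{2a}\Big\}, \qquad q = \min\Big\{\frac12, \frac{n_2}{2a}\Big\}, \qquad g = (1-4q)^+.
\]
Draw $i \in A$ and $j \in N_2$ independently and uniformly at random.
\begin{itemize}
\item \textbf{(Case 1)} If $j \in D$, run $\Pair(j)$ with probability $\theta$, and $\Serial(i,j)$ otherwise.
\item \textbf{(Case 2)} If $j \in B$, run $\Serial(j,i)$ with probability $q$, $\Guard(i,j)$ with probability $g$, and $\Serial(i,j)$ with the remaining probability $1-q-g = \min\{3q,1-q\}$.
\end{itemize}
The last probability lies between $q$ and $3q$. So, given that \Serial{} is run in (Case 2), each of its two orders has probability at most $3/4$.

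\begin{theorem} \label{thm:sp}
On the line, \GD{} is strategyproof in expectation.
\end{theorem}

\begin{proof}
The agents $i$, $j$ and the procedure are drawn independently of the reports, so we may fix them.

In \Pair, only the report of $j$ matters, and the truth minimizes her cost. In \Serial, the first agent approves one facility and gets it at her closest location. The second agent cannot move that facility, and gets the other one at her closest remaining location. No other report matters.

In $\Guard(i,j)$, agent $i$ approves only $F_1$ and gets it at her closest location, and the other agents of $A$ have no influence. No agent of $N_2$ can affect $w_1$, the coordinates, whether $i$ is critical, the value of $\varphi$, or which rule is used on heads. It thus remains to check each rule for the agents of $N_2$.
\begin{itemize}
\item \textbf{(Lottery)} Only $j$ has influence. She approves only $F_2$, and the truth gives her the best lottery from a list that does not depend on her report.
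\item \textbf{(Veto)} The point $p$ is a generalized median in the sense of \citet{moulin}; we give the short argument. Let $h \in N_2$. Her cost is non-decreasing in $d(h,w_2)$, and this distance is already minimum if $x_h = p$.

If $x_h < p$, then $h \neq j$ and $x_{\min} < p$. Hence $p = \min\{x_j,-\ell\}$, and no report of $h$ decreases $p$. If $x_h > p$, then either $p = x_j$ and $h \neq j$, or $p = \max\{-\ell,x_{\min}\}$ and $x_{\min}$ is the position of another agent. Either way, no report of $h$ increases $p$.

So, $h$ can only move $p$ to a point $p'$ such that $p$ lies between $x_h$ and $p'$. Suppose that this changes $w_2$ to $w_2'$. Then the midpoint of $w_2$ and $w_2'$ lies weakly between $p$ and $p'$, with $w_2$ on the same side of it as $x_h$. Thus $h$ prefers $w_2$. \qedhere
\end{itemize}
\end{proof}

The social cost bound rests on three lemmas. The first bounds the displacements of the dictatorships. For $i \in A$ and $j \in B$, we say that $\Serial(i,j)$ is {\em blocked} if $t(i) = t(j) = o_2$, and that $\Serial(j,i)$ is {\em blocked} if $t(i) = t(j) = o_1$.

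\begin{lemma} \label{lem:disp}
The following hold in any metric space.
\begin{enumerate}
\item[(a)] In $\Pair(j)$, we have $\Delta_1, \Delta_2 \leq 2\kappa_j$.
\item[(b)] In $\Serial(i,j)$, we have $\Delta_1 \leq 2\kappa_i$. If $j \in D$, or if $j \in B$ and the procedure is not blocked, then $d(j,w_2) \leq \kappa_j$ and $\Delta_2 \leq 2\kappa_j$.
\item[(c)] If $j \in B$ and $\Serial(i,j)$ is blocked, then $d(j,w_2) \leq 2\kappa_i + \kappa_j$ and $\Delta_2 \leq 2\kappa_i + 2\kappa_j$.
\end{enumerate}
The symmetric bounds hold for $\Serial(j,i)$.
\end{lemma}

\begin{proof}
If $j \in D$, the two distinct candidates $o_1$ and $o_2$ are within distance $\kappa_j$ of $j$. Hence so are $t(j)$ and $s(j)$, and (a) follows from the triangle inequality.

In $\Serial(i,j)$, we have $\Delta_1 \leq d(i,t(i)) + d(i,o_1) \leq 2\kappa_i$ and $\Delta_2 \leq \kappa_j + d(j,w_2)$. If $j \in D$, then $d(j,w_2) \leq \kappa_j$ because $w_2 \in \{t(j),s(j)\}$. If $j \in B$ and the procedure is not blocked, then $t(j)$ or $o_2$ is available for $F_2$, and again $d(j,w_2) \leq \kappa_j$. If it is blocked, then $w_1 = o_2$ and $o_1$ is available, so $d(j,w_2) \leq d(j,o_1) \leq \kappa_j + \Delta_1 \leq \kappa_j + 2\kappa_i$.
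\end{proof}

Next, we bound the damage done by the correction. In $\Guard(i,j)$, let $\hat w$ be the location where $\Serial(i,j)$ would place $F_2$, and define the {\em loss} of $j$ as
\[
\xi = d(j,w_2) - d(j,\hat w).
\]
The loss is never negative, since $\hat w$ is the available location closest to $j$.

\begin{lemma} \label{lem:loss}
In $\Guard(i,j)$, we have $\E[\xi] \leq 4u$. If $z \geq 3\ell$, then $\E[\xi] \leq u$.
\end{lemma}

\begin{proof}
The loss is zero unless $i$ is critical and the coin shows heads. In (Lottery), the chosen lottery is at least as good for $j$ as $L_{\hat w}$. Moreover, $\E[d(L_{\hat w},\hat w)]$ is either $0$ or $3\ell - \hat w \leq 3\ell - r$. Therefore, $\E[\xi] \leq \varphi \cdot (3\ell - r) \leq u$.

In (Veto), if $x_j \leq -\ell$, then $p = x_j$ and $\xi = 0$. Otherwise, both $x_j$ and $p$ are at least $-\ell$, so both $\hat w$ and $w_2$ lie in $[-\ell,z]$. This interval is shorter than $4\ell$, and thus $\E[\xi] \leq \varphi \cdot 4\ell \leq 4u$.
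\end{proof}

The third lemma explains the choice of $\theta$, $q$ and $g$. Given non-negative weights $(\omega_h)_{h \in N}$, define the {\em charge} of a run of the mechanism as follows.
\begin{center}
\begin{tabular}{lll}
\hline
 & Procedure & Charge \\
\hline
$j \in D$ & $\Pair(j)$ & $2n\,\omega_j$ \\
 & $\Serial(i,j)$ & $2n_1\omega_i + 2n_2\omega_j$ \\
\hline
$j \in B$ & $\Serial(j,i)$ & $2n_1\omega_i + 2n\,\omega_j$ \\
 & $\Serial(i,j)$ & $2n\,\omega_i + 2n_2\omega_j$ \\
 & $\Guard(i,j)$ & $(2n+4n_2)\,\omega_i + 2n_2\omega_j$ \\
\hline
\end{tabular}
\end{center}

\begin{lemma} \label{lem:charge}
The expected charge is at most $3\sum_{h \in N} \omega_h$.
\end{lemma}

\begin{proof}
We show that each weight has coefficient at most $3$ in the expected charge. An agent of $N_2$ is drawn with probability $1/n_2$, and $n = n_2 + a$. So, her coefficient is $2 + 2\theta a/n_2 \leq 3$ if she is in $D$, and $2 + 2qa/n_2 \leq 3$ if she is in $B$.

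Let $\beta = b/a \leq 1$ and $\gamma = c/a$. Since $n = n_1 + b$, the coefficient of an agent in $A$ is
\begin{align*}
K &= \frac1a \bigg( 2n_1\Big(1 - \frac{\theta c}{n_2}\Big) + \frac{b}{n_2}\Big(2b(1-q) + 4n_2 g\Big) \bigg) \\
&= 2(1+\gamma)\Big(1 - \frac{\theta\gamma}{\beta+\gamma}\Big) + \frac{2(1-q)\beta^2}{\beta+\gamma} + 4g\beta.
\end{align*}
We distinguish three ranges of $\beta + \gamma = n_2/a$.

\medskip
\noindent
{\bf Case (a): $\beta+\gamma \geq 2$.}
Here $\theta = 1$, $q = 1/2$ and $g = 0$. As $\beta \leq 1$,
\[
K = \frac{2\beta + 2\beta\gamma + \beta^2}{\beta+\gamma} \leq \frac{3\beta+2\gamma}{\beta+\gamma} \leq 3.
\]

\noindent
{\bf Case (b): $1 \leq \beta+\gamma < 2$.}
Here $\theta = (\beta+\gamma)/2$, $q = 1/2$ and $g=0$. As $\beta^2/(\beta+\gamma)$ increases with $\beta$,
\[
K = 2 + \gamma(1-\gamma) + \frac{\beta^2}{\beta+\gamma} \leq 2 + \frac{\gamma}{1+\gamma} + \frac{1}{1+\gamma} = 3.
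\]

\noindent
{\bf Case (c): $\beta+\gamma < 1$.}
Here $\theta = q = (\beta+\gamma)/2$ and $g \leq (1-2\beta)^+$. We also have $\frac{2\beta^2}{\beta+\gamma} = 2\beta - \frac{2\beta\gamma}{\beta+\gamma} \leq 2\beta - \min\{\beta,\gamma\}$. Therefore,
\[
K - 2 \leq \gamma - \gamma^2 - \min\{\beta,\gamma\} + 2\beta - \beta^2 + 4\beta(1-2\beta)^+.
\]
If $\gamma > \beta$, the right-hand side is $(\gamma-\gamma^2) + (\beta-\beta^2) + 4\beta(1-2\beta)^+ \leq \frac14+\frac14+\frac12 = 1$. If $\gamma \leq \beta$, it is at most $2\beta - \beta^2 + 4\beta(1-2\beta)^+$. This equals $1-(1-\beta)^2$ for $\beta \geq 1/2$, and $1-(1-3\beta)^2$ for $\beta \leq 1/2$. So, $K \leq 3$ in this case as well.
\end{proof}

\begin{theorem} \label{thm:SC}
On the line, \GD{} has approximation ratio at most $4$ for the social cost.
\end{theorem}

\begin{proof}
Set $\omega_h = \kappa_h$ for every agent $h$. We claim that, given $i$, $j$ and the procedure, the expectation of $\SC(\bw) - \SC(\bo)$ is at most the charge.

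In (Case 1), the claim follows directly from \eqref{eq:SC} and Lemma~\ref{lem:disp}(a,b). In (Case 2), $\Serial(i,j)$ has $\Delta_1 \leq 2\kappa_i$ and $\Delta_2 \leq 2\kappa_i + 2\kappa_j$, so \eqref{eq:SC} gives
\[
\SC(\bw) - \SC(\bo) \leq 2a\kappa_i + n_2(2\kappa_i + 2\kappa_j) = 2n\kappa_i + 2n_2\kappa_j.
\]
The procedure $\Serial(j,i)$ is symmetric. In $\Guard(i,j)$, we have $\Delta_1 \leq 2\kappa_i$ and
\[
\Delta_2 \leq \kappa_j + d(j,\hat w) + \xi \leq 2\kappa_i + 2\kappa_j + \xi.
\]
This adds $n_2\xi$ to the previous bound, and $\E[n_2\xi] \leq 4n_2u \leq 4n_2\kappa_i$ by Lemma~\ref{lem:loss}. The claim follows. By Lemma~\ref{lem:charge}, $\E[\SC(\bw)] \leq \SC(\bo) + 3\sum_{h} \kappa_h = 4\,\SC(\bo)$.
\end{proof}

The next example shows that this analysis cannot be improved.

\begin{example}
Let $C = \{0,\varepsilon,2,2+\varepsilon\}$ for a small $\varepsilon > 0$. At position $0$, there are $m$ agents of $A$ and $m-1$ agents of $D$. One more agent of $D$ is at $1+2\varepsilon$. Thus $\theta = 1/2$. We compute costs in the limit $\varepsilon \to 0$. Unless $j$ is the last agent, the mechanism returns $(0,\varepsilon)$, with social cost $1$. With probability $1/m$ she is drawn, and the outcome is $(2,2+\varepsilon)$ or $(0,2)$ with equal probability. These have social cost $4m-1$ and $2m-1$. The ratio is therefore $4 - 2/m$, which tends to $4$. \hfill $\qed$
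\end{example}

We continue with the max cost. Let $\bo$ be optimal for this objective and let $\tau = \MC(\bo)$, so that $\kappa_h \leq \tau$ for every agent $h$. We first show that when one order of \Serial{} does badly, the other one does well.

\begin{lemma} \label{lem:orders}
Let $i \in A$ and $j \in B$, and let $M_{ij}$ and $M_{ji}$ be the max costs of $\Serial(i,j)$ and $\Serial(j,i)$. Both are at most $5\tau$. If one of them exceeds $4\tau$, then $M_{ij} + M_{ji} \leq 6\tau$.
\end{lemma}

\begin{proof}
The first statement follows from \eqref{eq:MC} and Lemma~\ref{lem:disp}. For the second, suppose by symmetry that $M_{ij} > 4\tau$. Then $\Delta_2 > 3\tau$ in $\Serial(i,j)$, so this procedure is blocked: $t(i) = t(j) = o_2$. Choose coordinates in which $o_2 = 0$ and $w_2 > 3\tau$. Since $x_j \leq \tau$, a candidate in $(0,2\tau]$ would be strictly closer to $j$ than $w_2$, so there is none.

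Since $o_1 \neq t(i)$, the points $t(i)$, $s(i)$ and $o_1$ are all within distance $\tau$ of $i$. Hence, $s(i)$ and $o_1$ lie in $[-2\tau,0)$. As no candidate lies strictly between $s(i)$ and $0$, we get $-2\tau \leq o_1 \leq s(i) = -\ell$, where $\ell = d(t(i),s(i))$.

In $\Serial(i,j)$, the location $s(i)$ is available for $F_2$. So, $\Delta_2 \leq \tau + d(j,s(i)) \leq 2\tau + \ell$, and $M_{ij} \leq 3\tau + \ell$. On the other hand, $\Serial(j,i)$ returns $(s(i),o_2)$, and thus $M_{ji} \leq \tau + d(s(i),o_1) \leq 3\tau - \ell$.
\end{proof}

\begin{lemma} \label{lem:guard}
For all $i \in A$ and $j \in B$, the expected max cost of $\Guard(i,j)$ is at most $4\tau$.
\end{lemma}

\begin{proof}
We use the coordinates of the procedure, so $w_1 = 0$. As $\Delta_1 \leq 2\tau$, every agent of $N_1$ is within distance $3\tau$ of $w_1$. Let $H$ be the smallest interval that contains the positions of $N_2$. Then $H \subseteq [o_2-\tau,o_2+\tau]$, and therefore
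\begin{equation} \label{eq:hull}
\MC(\bw) \leq 2\tau + \max\{\tau, d(x,w_2)\} \qquad \text{for every } x \in H.
\end{equation}
Unless (Lottery) is applied, $w_2$ is the available location closest to some point of $H$, namely $x_j$ or $p \in [x_{\min},x_j]$.

\medskip
\noindent
{\bf Case (a): $o_2 \neq 0$.}
The location $o_2$ is available and within distance $\tau$ of all of $H$. If $z < 3\ell$, then (Lottery) is never applied, and \eqref{eq:hull} gives $\MC(\bw) \leq 3\tau$. If $z \geq 3\ell$, we use \eqref{eq:hull} with $x = x_j$. Since $d(j,\hat w) \leq \tau$, we get $\MC(\bw) \leq 3\tau + \xi$, and $\E[\xi] \leq u \leq \tau$ by Lemma~\ref{lem:loss}.

\medskip
\noindent
{\bf Case (b): $o_2 = 0$ and $\ell \leq \tau$.}
The location $-\ell$ is available and within distance $2\tau$ of all of $H$. If $z < 3\ell$, then \eqref{eq:hull} gives $\MC(\bw) \leq 4\tau$. If $z \geq 3\ell$ and $d(j,\hat w) \leq \tau$, we argue as in Case (a). Finally, let $z \geq 3\ell$ and $d(j,\hat w) > \tau$. Then $d(j,w_2) > \tau$ in every outcome, so $\MC(\bw) \leq 2\tau + d(j,w_2)$. Both \Serial{} and (Lottery) offer $j$ the location $-\ell$, and thus $\E[d(j,w_2)] \leq d(j,-\ell) \leq 2\tau$.

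\medskip
\noindent
{\bf Case (c): $o_2 = 0$ and $\ell > \tau$.}
Since $o_1 \neq t(i)$, we have $u \leq v \leq \tau$, and so $\ell \leq u + \tau \leq 2\tau$. Also, $H \subseteq [-\tau,\tau] \subseteq (-\ell,\ell)$. In particular, every agent of $N_2$ is within distance $3\tau$ of $-\ell$.

We first show that $\MC(\bw) \leq 3\tau$ whenever the coin is tossed and shows heads. In (Lottery), every $y > 0$ has $\E[L_y] \geq 3\ell$, and hence
\[
\E[d(j,L_y)] \geq 3\ell - x_j > \ell + x_j = d(j,-\ell).
\]
Among the negative candidates, $-\ell$ is the closest to $j$. Thus $w_2 = -\ell$. In (Veto), we have $p = x_{\min} > -\ell$. So, $w_2 \geq -\ell$, and the leftmost agent of $N_2$ weakly prefers $w_2$ to $-\ell$. Then every agent of $N_2$ does. Under both rules, all agents of $N_2$ are within distance $3\tau$ of $w_2$.

Now consider $\Serial(i,j)$, whose max cost is at most $\max\{3\tau, \tau + |\hat w|\}$. If $|\hat w| \leq 3\tau$, we are done. Since $\hat w \geq -\ell \geq -2\tau$, the remaining possibility is $\hat w > 3\tau$. As $x_j \leq \tau$, a smaller positive candidate would be strictly closer to $j$, so $\hat w = r$. Since $j$ weakly prefers $r$ to $-\ell$, we have $r \leq 2x_j + \ell$. Altogether,
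\[
3v \leq 3\tau < r \leq 2\tau + \ell < 3\ell,
\]
so $i$ is critical and the coin is tossed. Let $\eta = r - 3\tau$, and note that $0 < \eta \leq \ell - \tau \leq u$. We have
\[
\E[\MC(\bw)] \leq (1-\varphi)(4\tau+\eta) + \varphi \cdot 3\tau = 4\tau + \eta - \varphi(\eta+\tau).
\]
By the definition of $\varphi$, it suffices to show that $\eta \cdot \max\{\ell,3\ell-r\} \leq u(\eta+\tau)$. Using $\ell \leq u+\tau$ and $\eta \leq u \leq \tau$, we indeed get
\begin{align*}
\eta\ell &\leq \eta u + \eta\tau \leq u(\eta+\tau), \\
\eta(3\ell-r) &\leq \eta(3u-\eta) = u(\eta+u) - (u-\eta)^2 \leq u(\eta+\tau). \qedhere
\end{align*}
\end{proof}

\begin{theorem} \label{thm:MC}
On the line, \GD{} has approximation ratio at most $4$ for the max cost.
\end{theorem}

\begin{proof}
Fix $i$ and $j$. In (Case 1), the max cost is at most $3\tau$ by \eqref{eq:MC} and Lemma~\ref{lem:disp}. In (Case 2), Lemma~\ref{lem:guard} covers \Guard, so we condition on \Serial{} being run. If $M_{ij}, M_{ji} \leq 4\tau$, there is nothing to prove. Otherwise, recall that each order has conditional probability at most $3/4$. By Lemma~\ref{lem:orders}, the conditional expected max cost is at most
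\[
\frac12 \max\{M_{ij},M_{ji}\} + \frac14 (M_{ij} + M_{ji}) \leq \frac{5\tau}{2} + \frac{6\tau}{4} = 4\tau. \qedhere
\]
\end{proof}

We now prove the lower bounds. For a given mechanism, let $\rho(n)$ be its social cost ratio over the instances with $n$ agents. We need the following standard fact, which \citet{lu} call partial group strategyproofness.

\begin{lemma} \label{lem:group}
If a mechanism is strategyproof in expectation, then a set of agents with the same position and the same preferences cannot lower their expected cost by misreporting together.
\end{lemma}

\begin{proof}
Change their reports one at a time. Each change is a deviation from the truth by a single agent, so it does not lower her true expected cost. All agents of the set have this same cost.
\end{proof}

\begin{theorem} \label{thm:lb}
On the line, every mechanism that is strategyproof in expectation and has $\rho(n) = o(\sqrt n)$ has approximation ratio at least $4$ for the max cost.
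\end{theorem}

\begin{proof}
Fix $\varepsilon \in (0,1/2)$ and let $C = \{-1,0,3\}$. The set $A$ consists of $m^2$ agents at $0$, the set $B$ consists of one agent at $-1$ and a group $S$ of $m-1$ agents, and $D$ is empty. Write $\rho = \rho(m^2+m) = o(m)$.

If $S$ is at $3$, then $(0,3)$ has social cost $4$, and thus $\E[d(3,w_2)] \leq 4\rho/(m-1)$. From now on, consider the instance where $S$ is at $1+\varepsilon$. Since $S$ could report $3$, Lemma~\ref{lem:group} and the triangle inequality give
\begin{equation} \label{eq:lb}
\E[d(1+\varepsilon,w_2)] \leq 2 - \varepsilon + \frac{4\rho}{m-1}.
\end{equation}
Let $P_y$ be the probability that $w_2 = y$. The solution $(0,3)$ has social cost at most $4m$, while every solution with $w_2 = 0$ has social cost at least $m^2$. Hence, $P_0 \leq 4\rho/m$. The left-hand side of \eqref{eq:lb} equals $2 - \varepsilon + 2\varepsilon P_{-1} - (1-2\varepsilon)P_0$, so $2\varepsilon P_{-1} \leq P_0 + 4\rho/(m-1)$.

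It follows that $P_3 \to 1$ as $m \to \infty$. When $w_2 = 3$, the agent at $-1$ has cost $4$, whereas the solution $(-1,0)$ has max cost $1+\varepsilon$. The ratio is thus at least $4/(1+\varepsilon)$ for every such $\varepsilon$.
\end{proof}

Theorems~\ref{thm:sp}, \ref{thm:SC}, \ref{thm:MC} and~\ref{thm:lb} together give our main result.

\begin{corollary}
On the line, a mechanism that is strategyproof in expectation and has ratio at most $\alpha$ for both the social cost and the max cost exists if and only if $\alpha \geq 4$.
\end{corollary}

The stronger notions of truthfulness lead to larger lower bounds. The construction below extends the example with which \citet{lotfi} showed that their max cost analysis is tight.

\begin{theorem} \label{thm:lb-det}
On the line, consider a mechanism with $\rho(n) = o(\sqrt n)$. Its approximation ratio for the max cost is at least $13/3$ if it is universally strategyproof, and at least $5$ if it is deterministic and strategyproof.
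\end{theorem}

\begin{proof}
Fix $\varepsilon \in (0,1/2)$. Let $m \geq 4$, $Z = m^2$ and $C = \{0,2,6,Z\}$. The set $A$ consists of one agent at $-1$ and a group $T$ of $m^2-1$ agents. The set $B$ consists of an agent $j$ and a group $S$ of $m-1$ agents, and $D$ is empty. Again, $\rho = \rho(m^2+m) = o(m)$. Let $I(x,y)$ be the instance with $T$ at $1+\varepsilon$, $j$ at $x$, and $S$ at $y$. Let $I'(x,y)$ be the same instance with $T$ at $2$. The bounds will come from
\[
I_1 = I(7,7) \qquad \text{and} \qquad I_2 = I(1,3+\varepsilon).
\]
Both have optimal max cost at most $1+\varepsilon$, due to the solutions $(0,6)$ and $(0,2)$, respectively.

Call a deterministic strategyproof mechanism {\em good} if it has $w_1 = 2$ in $I'(7,7)$ and in $I'(1,3+\varepsilon)$, and $w_2 = Z$ in $I(1,Z)$. In the first two of these instances, $(2,6)$ has social cost at most $6m$, while any solution with $w_1 \neq 2$ has social cost at least $2(m^2-1)$. In the third, $(2,Z)$ has social cost at most $3Z$, while any solution with $w_2 \neq Z$ has social cost at least $(m-1)Z/2$. By Markov's inequality and a union bound, the given mechanism draws a good mechanism with probability at least $1 - 12\rho/(m-1) = 1 - o(1)$.

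Consider a good mechanism. By Lemma~\ref{lem:group} applied to $T$, it has $w_1 = 2$ in $I_1$ and in $I_2$. So, the agent at $-1$ has cost $3$ in both. There are two cases.

\medskip
\noindent
{\bf Case (a): $w_2 \neq 6$ in $I_1$.}
Then $w_2 \in \{0,Z\}$, and the max cost in $I_1$ is at least $7$.

\medskip
\noindent
{\bf Case (b): $w_2 = 6$ in $I_1$.}
Let $y = Z/2+2$. An agent at $y$ strictly ranks the candidates in the order $6, Z, 2, 0$. We apply Lemma~\ref{lem:group} to $S$ three times.
\begin{itemize}
\item In $I(7,y)$, the group can report $7$, so $w_2 = 6$.
\item In $I(1,y)$, the group can report $Z$, so $w_2 \in \{6,Z\}$. If $w_2 = Z$, then $j$ would gain by reporting $7$. Hence, $w_2 = 6$.
\item In $I_2$, the group can report $y$, so $w_2 \in \{2,6\}$. Since $w_1 = 2$, we get $w_2 = 6$.
\end{itemize}
Thus, $j$ has cost $5$ in $I_2$.

\medskip
Let $\mu_1$ and $\mu_2$ be the max costs of a good mechanism in $I_1$ and $I_2$. We have shown that $(\mu_1,\mu_2)$ is coordinate-wise at least $(7,3)$ or $(3,5)$. So, $\max\{\mu_1,\mu_2\} \geq 5$ and $\mu_1 + 2\mu_2 \geq 13$. If the given mechanism is deterministic, then it is itself good for large $m$, and its ratio is at least $5/(1+\varepsilon)$. If it is universally strategyproof, then its expected max cost is at least $(1-o(1)) \cdot 13/3$ in $I_1$ or in $I_2$. Letting $m \to \infty$ and then $\varepsilon \to 0$ gives both bounds.
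\end{proof}

\section{A universally strategyproof variant for metric spaces} \label{sec:universal}
In this section, the agents and the candidate locations are points of an arbitrary metric space with distance $d$. The only part of \GD{} whose definition uses the line is \Guard, and we replace it by the following procedure. Let $u$, $v$ and $\ell$ be as in \eqref{eq:uvl}.
\begin{itemize}
\item $\Prune(i,j)$, for $i \in A$ and $j \in B$, tosses a coin that shows heads with probability $\psi = \frac25 \cdot \frac{u}{u+v}$. On tails, it runs $\Serial(i,j)$. On heads, it places $F_1$ at $t(i)$, and $F_2$ at the location closest to $j$ in the set $\{s(i)\} \cup \{y \in C : d(y,t(i)) \geq 3\ell\}$.
\end{itemize}
We call the resulting mechanism \PD. We define $\hat w$, the loss $\xi$, and the charge of \Prune{} as for \Guard.

\begin{theorem} \label{thm:universal}
In any metric space, \PD{} is universally strategyproof. Its approximation ratio is at most $4$ for the social cost, and at most $23/5$ for the top-$k$ cost, for every $k \in \{1,\dots,n\}$.
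\end{theorem}

\begin{proof}
Implement the coin by drawing a uniform $U \in [0,1]$ in advance, with heads meaning $U < \psi$. For fixed $U$, agent $i$ gets $F_1$ at her closest location, and $j$ gets $F_2$ at her closest location in a set that she cannot affect. As \Pair{} and \Serial{} are also strategyproof, the mechanism is universally strategyproof.

The loss is positive only when the coin shows heads and $\hat w$ is excluded. In that event, $\xi \leq d(j,s(i)) - d(j,\hat w) \leq d(\hat w,s(i)) \leq 4\ell$. Since $\ell \leq u+v$,
\begin{equation} \label{eq:prune}
\E[\xi] \leq 4\ell\psi \leq \frac85 u.
\end{equation}
The proof of Theorem~\ref{thm:SC} now applies with \eqref{eq:prune} in place of Lemma~\ref{lem:loss}, and gives the social cost bound.

For the top-$k$ cost, we use its standard threshold representation \citep{ogryczak}. Let $\bo$ be optimal for $\TC_k$, and let $\tau$ be the $k$-th largest of the costs $\kappa_h$. Set $\omega_h = (\kappa_h - \tau)^+$ and $W = \sum_h \omega_h$. Then $\kappa_h \leq \tau + \omega_h$ and $\TC_k(\bo) = k\tau + W$. Suppose that $X, Y_1, Y_2 \geq 0$ satisfy $\Delta_1 \leq X + Y_1$ and $\Delta_2 \leq X + Y_2$. Summing over the $k$ agents with the largest costs in $\bw$, we get
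\begin{equation} \label{eq:topk}
\TC_k(\bw) \leq \TC_k(\bo) + kX + Y, \qquad \text{where } Y = aY_1 + bY_2 + c\max\{Y_1,Y_2\}.
\end{equation}
We will choose these quantities in every run so that $\E[X] \leq \frac{18}{5}\tau$ and $\E[Y] \leq \frac{17}{5}W$.

For \Pair{} and \Serial, substitute $\kappa_h \leq \tau + \omega_h$ in Lemma~\ref{lem:disp}. We take $X = 4\tau$ if the procedure is blocked and $X = 2\tau$ otherwise, and put the terms involving the weights in $Y_1$ and $Y_2$. As in the proof of Theorem~\ref{thm:SC}, $Y$ is at most the charge. For fixed $i \in A$ and $j \in B$, at most one order of \Serial{} is blocked, because $o_1 \neq o_2$. So, given that \Serial{} is run, the expectation of $X$ is at most $\frac34 \cdot 4\tau + \frac14 \cdot 2\tau \leq \frac{18}{5}\tau$.

For $\Prune(i,j)$, we take $Y_1 = 2\omega_i$ and $Y_2 = 2\omega_i + \frac{12}{5}\omega_j + \xi'$, where $\xi' = 0$ except in Case (a) below. We will always have $X \geq 2\tau$, so $\Delta_1 \leq 2\kappa_i \leq X + Y_1$. Note that if $t(i) = o_2$, then $u \leq v \leq \kappa_i$ and $\ell \leq 2\kappa_i$. In that event, $s(i)$ being always offered to $j$ also gives $\Delta_2 \leq \kappa_j + d(j,s(i)) \leq 2\kappa_j + \ell$.

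\medskip
\noindent
{\bf Case (a): $t(i) \neq o_2$.}
Here $\Delta_2 \leq 2\kappa_j + \xi$, and $\E[\xi] \leq \frac85(\tau+\omega_i)$ by \eqref{eq:prune}. Let $\xi' = \xi\omega_i/(\tau+\omega_i)$, or $\xi' = 0$ if the denominator is zero, and let $X = 2\tau + \xi - \xi'$. Then $\E[X] \leq \frac{18}{5}\tau$ and $\E[\xi'] \leq \frac85\omega_i$.

\medskip
\noindent
{\bf Case (b): $t(i) = o_2$ and $\ell \leq \kappa_j$.}
Here $\ell \leq \frac25\kappa_j + \frac35 \cdot 2\kappa_i$. Hence $\Delta_2 \leq \frac65\kappa_i + \frac{12}{5}\kappa_j$, and we take $X = \frac{18}{5}\tau$.

\medskip
\noindent
{\bf Case (c): $t(i) = o_2$ and $\ell > \kappa_j$.}
On heads, $w_2 = s(i)$, because $d(j,s(i)) \leq \kappa_j + \ell < 3\ell - \kappa_j$. Then $\Delta_2 = \ell \leq 2\kappa_i$, and we take $X = 2\tau$. On tails, we use $\ell \leq u+v \leq \frac{u+v}{v}\kappa_i \leq \frac{u+v}{v}\tau + 2\omega_i$, and take $X = 2\tau + \frac{u+v}{v}\tau$. Thus,
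\[
\E[X] = 2\tau + (1-\psi)\frac{u+v}{v}\tau = 3\tau + \frac{3u}{5v}\tau \leq \frac{18}{5}\tau.
\]

In all three cases, $Y = 2n\omega_i + \frac{12}{5}n_2\omega_j + n_2\xi'$. Its expectation exceeds the charge by at most $\frac25 n_2\omega_j$. Since $j$ is uniform in $N_2$, Lemma~\ref{lem:charge} gives $\E[Y] \leq 3W + \frac25 W$ over the whole mechanism. By \eqref{eq:topk},
\[
\E[\TC_k(\bw)] \leq \TC_k(\bo) + \frac{18}{5}k\tau + \frac{17}{5}W \leq \frac{23}{5}\TC_k(\bo). \qedhere
\]
\end{proof}

\section{Open problems} \label{sec:open}
We have determined the best max cost ratio on the line that is compatible with a constant social cost ratio. It is $4$ under strategyproofness in expectation, where ratio $4$ for the social cost can be achieved at the same time, and it is $5$ for deterministic mechanisms. We do not claim that $4$ is optimal for the social cost on its own, and it is open how far this ratio can be lowered while the max cost ratio stays at $4$. Sampling agents by rank, as in \citet{feldman} and \citet{kv}, is a natural approach, but our proof that the lottery rule is truthful needs $j$ to be drawn independently of the reports. For universally strategyproof mechanisms, the gap between $13/3$ and $23/5$ remains. It would also be interesting to find the best ratio that can be guaranteed for all top-$k$ costs at once.

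\end{document}
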